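\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\tK}{\widetilde K}
\newcommand{\tk}{\widetilde\kappa}

\begin{document}
\title{A sharp finite de Finetti theorem for the number of distinct values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Observe $n$ terms of an exchangeable sequence of length $N$, and let $K_n$ count the distinct values seen. We prove for $3\le n\le N$ that the largest total variation distance from such a law of $K_n$ to the set of laws produced by infinite exchangeable sequences is of order $\min\{1,n\log n/N\}$. The general finite form of de Finetti's theorem gives only the bound $n^2/N$. We also find the limit of this distance as $n\to\infty$ with $n\log n/N\to t$, as the value of a deconvolution problem for Poisson laws. Along the way we determine the exact maximum of $\PP(K_n=k)$ over infinite exchangeable sequences when $ke^{-n/k}\le1-\varepsilon$ and $n\ge n_0(\varepsilon)$.
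\end{abstract}

\section{Introduction}

Given an exchangeable sequence $(X_1,\ldots,X_N)$ of real random variables and $n\le N$, write
\[
K_n:=\#\{X_1,\ldots,X_n\}.
\]
Let $\cP_{n,N}$ be the set of laws that $K_n$ can have, where $N=\infty$ is allowed. These convex sets decrease as $N$ grows. By de Finetti's theorem, the smallest of them consists of the mixtures of laws from the i.i.d.\ occupancy problem, which is surveyed in \cite{GHP}. Zhu \cite{Zhu} raised the problem of describing these sets. He determined $\cP_{3,\infty}$, compared it with $\cP_{3,N}$ for $N\le41$, and found a constraint on $\cP_{n,n+1}$. This article compares the finite and infinite cases for all $n$ and $N$.
\begin{quote}
How long must an exchangeable sequence be for the law of $K_n$ to be close to one that an infinite exchangeable sequence could produce?
\end{quote}
With $d(P,Q):=\max_A|P(A)-Q(A)|$, the quantity to be found is
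\begin{equation}\label{delta}
\delta(n,N):=\sup_{P\in\cP_{n,N}}\ \inf_{Q\in\cP_{n,\infty}}d(P,Q).
\end{equation}

Consider first what known results give. For $n\ge3$, infinite exchangeable sequences satisfy
\begin{equation}\label{zhu}
\PP(K_n=2)\le1-2^{1-n}
\end{equation}
\cite[Theorem 13]{Zhu}; the case $n=3$ is due to Pitman. Drawing without replacement from $N/2$ red and $N/2$ blue balls gives $\PP(K_n=1)\le2^{1-n}\frac{N-2}{N-1}$, which violates \eqref{zhu}. With monotonicity in $N$, this proves the first inequality in
\begin{equation}\label{known}
\frac{2^{1-n}}{N}\le\delta(n,N)\le\frac{n(n-1)}{2N}.
\end{equation}
The second follows from the finite de Finetti theorem of Diaconis and Freedman \cite{DF}. For sequences with at most $s$ values and $n\le N/2$, Stam's inequality \cite{Stam} gives $O(\sqrt s\,n/N)$; see \cite{HN,JGK} for recent developments. These upper bounds approximate the sequence by i.i.d.\ sampling from its empirical distribution. When the number of values is unrestricted, that choice needs $N\gg n^2$ even for $K_n$, as a sequence of $N$ distinct values shows.

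Our main result is that the true threshold is nearly linear in $n$.

\begin{theorem}\label{rate}
There are absolute constants $c,C>0$ such that for all $3\le n\le N<\infty$,
\[
c\,\min\Big\{1,\frac{n\log n}{N}\Big\}\le\delta(n,N)\le C\,\frac{n\log n}{N}.
\]
\end{theorem}

The transition can be described exactly. Let $\Po(\mu)$ denote a Poisson variable with mean $\mu$, and apply $d$ to random variables through their laws. For $t\ge0$, set
\begin{equation}\label{Psi}
\Psi(t):=\sup_{\mu>0}\ \inf_Y\ d\big(\Po(\mu e^{-t/2}),\ \Po(\mu)+Y\big),
\end{equation}
where $Y$ ranges over integer-valued random variables independent of $\Po(\mu)$.

\begin{theorem}\label{window}
If $n\to\infty$ and $n\log n/N\to t\in[0,\infty)$, then $\delta(n,N)\to\Psi(t)$. Moreover $0<\Psi(t)<1$ for $t>0$, and $\Psi(t)\to1$ as $t\to\infty$.
\end{theorem}

Thus, as $n\to\infty$, the distance $\delta(n,N)$ tends to $0$ if and only if $N/(n\log n)\to\infty$, and to $1$ if and only if $N/(n\log n)\to0$.

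The logarithm comes from coupon collecting. In $n$ draws with replacement from $k\sim n/\log n$ equally frequent colors, the number of missing colors is nearly Poisson with mean $ke^{-n/k}$. Drawing without replacement multiplies this mean by $e^{-t/2}$, and no infinite exchangeable sequence can concentrate $K_n$ so tightly near $k$. To use this observation for arbitrarily large $N$, we need an inequality with no error term. The following extension of \eqref{zhu} provides it.

\begin{theorem}\label{point}
For every $\varepsilon>0$ there is $n_0$ such that if $n\ge n_0$, $k\ge1$ and $ke^{-n/k}\le1-\varepsilon$, then every infinite exchangeable sequence satisfies
\[
\PP(K_n=k)\le a_{n,k}:=\frac{k!\,S(n,k)}{k^n},
\]
where $S(n,k)$ is a Stirling number of the second kind. Equality holds for i.i.d.\ uniform sampling from $k$ values. The statement is false with $1+\varepsilon$ in place of $1-\varepsilon$.
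\end{theorem}

Section \ref{prelims} collects notation and standard tools. Section \ref{extend} proves the upper bound in Theorem \ref{rate} by enlarging an urn one ball at a time while barely changing the law of $K_n$. Section \ref{few} shows that when $\E K_n=o(n)$, the law of $K_n$ nearly has a Poisson convolution factor. This is used in Section \ref{pointsec} to prove Theorem \ref{point} and the lower bound in Theorem \ref{rate}, and in Section \ref{windowsec} to prove Theorem \ref{window}.

\section{Preliminaries}\label{prelims}

An \textit{urn} is a set of $N$ balls, of which $N_i\ge1$ have color $i$. Put $p_i:=N_i/N$. Given its multiset of values, a finite exchangeable sequence is a uniformly random ordering of that multiset. So $\cP_{n,N}$ is the convex hull of the laws of $K_n$ for sampling without replacement from urns, and the supremum in \eqref{delta} may be taken over urns. Also, the law of $K_n$ for an i.i.d.\ sequence is a limit of such laws for distributions with finitely many atoms and rational weights: round the values to a fine finite grid, then perturb the weights. Each of the latter laws is a limit of laws from urns with those weights as proportions and $N\to\infty$.

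Draw $r<N$ balls from an urn without replacement, and let $I_i$ indicate that color $i$ appears. Write
\[
\lambda_i:=rp_i,\qquad y_i:=\PP(I_i=0),\qquad\kappa_r:=\E K_r.
\]
Then
\begin{equation}\label{y}
y_i=\prod_{l=0}^{r-1}\Big(1-\frac{N_i}{N-l}\Big)_+=\prod_{l=0}^{N_i-1}\Big(1-\frac r{N-l}\Big)_+\le\Big(1-\frac rN\Big)^{N_i}\le e^{-\lambda_i}.
\end{equation}
The first product, applied to the union of two colors, shows that the $I_i$ have nonpositive covariances. In particular $\Var K_r\le\kappa_r$. Define
\begin{equation}\label{uL}
u:=\sum_i\lambda_iy_i,\qquad L:=\log\frac{20r}{1+u}.
\end{equation}
By \eqref{y} we have $u\le\kappa_r\le r$, so $2<L\le\log(20r)$. Draw $r+1$ shows a new color with probability $uN/(r(N-r))$. By exchangeability, each later draw does so with at most this probability. Call color $i$ \textit{light} if $\lambda_i\le L$. Since $\sum\lambda_i=r$, $re^{-L}=(1+u)/20$, and $(1+x)e^{-x}$ decreases on $[0,\infty)$,
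\begin{equation}\label{light}
1+\sum_{i\text{ light}}\lambda_iy_i\ge\frac{1+u}2,\qquad\sum_i(1+\lambda_i)\lambda_iy_i\le2L(1+u).
\end{equation}

We use the Poincar\'e inequality given by the spectral gap of the Bernoulli--Laplace model \cite{DS}. If $\cS$ is a uniformly random subset of fixed size of an $M$-element set, then every real function $Z$ of $\cS$ satisfies
\begin{equation}\label{poincare}
\Var Z\le\frac1M\,\E\sum_{a\in\cS,\,b\notin\cS}\big(Z(\cS)-Z(\cS\cup\{b\}\setminus\{a\})\big)_+^2.
\end{equation}
For example, a swap lowers $r-K_r$ by at most $1$. It can do so only when $a$ shares its color with another sampled ball, and there are at most $2(r-K_r)$ such balls $a$. Hence
\begin{equation}\label{varK}
\Var K_r\le2(r-\kappa_r).
\end{equation}
Chebyshev's inequality for the event $\{Z<\E Z/2\}$ shows that for $Z\ge0$ and $a>0$,
\begin{equation}\label{inverse}
\Var Z\le C_0\,a\,\E Z\quad\Longrightarrow\quad\E\frac1{a+Z}\le\frac{3+4C_0}{a+\E Z}.
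\end{equation}

For an integer-valued $Z$, let $D(Z):=d(Z,Z+1)$. We need three standard facts about a sum $Z$ of independent indicators with success probabilities $\pi_i$ and total variance $V$; see \cite{BHJ,Pit97}.
\begin{enumerate}
\item[(a)] The law of $Z$ is unimodal, so by Fourier inversion
\[
D(Z)=\max_j\PP(Z=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\theta)}\,d\theta\le\frac C{\sqrt{1+V}}.
\]
In particular, the maximum can tend to $1$ only if $V\to0$.
\item[(b)] $d(Z,\Po(\E Z))\le\max_i\pi_i$.
\item[(c)] Let $Z$ and $Z'$ be such sums or Poisson variables, up to sign and integer translation. If their variances satisfy $V\sim V'\to\infty$ and their means differ by $o(\sqrt V)$, then $d(Z,Z')\to0$. This follows from the local limit theorem.
\end{enumerate}

\noindent\textbf{Notation and conventions.} The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We write $\nabla f(j):=f(j+1)-f(j)$. The relation $Z\approx Z'$ means that $d(Z,Z')\to0$ as $n\to\infty$. A term $\Po(\mu)$ in a sum is always independent of the other terms.

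\section{Extending an urn}\label{extend}

This section proves the following stronger form of the upper bound in Theorem \ref{rate}. It shows that the logarithm is not needed for urns with $\E K_n$ of order $n$.

\begin{proposition}\label{upper}
Let $3\le n\le N$, and let $P$ be the law of $K_n$ for an urn with $N$ balls. Then
\[
\inf_{Q\in\cP_{n,\infty}}d(P,Q)\le C\,\frac nN\,\min\Big\{\log n,\ \frac n{\kappa_n}\Big\}.
\]
\end{proposition}

Use the notation of Section \ref{prelims} with $r=n-1$, and let
\[
b_i:=\frac{\lambda_i}{1-y_i}.
\]
This is the expected number of sampled balls of color $i$ given that the color appears. Therefore $1\le b_i\le N_i$, and \eqref{y} gives $\lambda_i\le b_i\le1+\lambda_i$. Add one ball to the urn, giving it
\begin{equation}\label{rule}
\begin{split}
&\text{color }i\text{ with probability }\frac{N_i-b_i}{N-r};\\
&\text{a new color with probability }\frac{\sum_ib_i-r}{N-r}.
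\end{split}
\end{equation}
These numbers are nonnegative and sum to $1$. The rule has the form of the two-parameter Chinese restaurant process \cite{Pit06}, with $\theta=-r$ and a separate discount $b_i$ for each color.

\begin{lemma}\label{identity}
Let $K_n'$ be the number of colors in $n$ draws from the enlarged urn, and let $W:=\sum_ib_iI_i-r$. Then $\E W=0$, and for every function $f$,
\[
\E f(K_n')-\E f(K_n)=\frac n{(N+1)(N-r)}\,\E\big[W\,\nabla f(K_r)\big].
\]
\end{lemma}

\begin{proof}
We have $\E W=\sum\lambda_i-r=0$. If the new sample omits the added ball, it is a uniform sample of size $n$ from the old urn. Otherwise, which has probability $n/(N+1)$, it consists of the added ball and an independent uniform sample of size $r$ from the old urn. Given these $r$ balls, the added ball has an unseen color with probability
\[
\frac{\sum_ib_i-r+\sum_i(N_i-b_i)(1-I_i)}{N-r}=\frac{\sum_iN_i(1-I_i)}{N-r}+\frac W{N-r}.
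\]
The first term on the right is the probability that an $n$th draw from the old urn has an unseen color.
\end{proof}

The essential estimate is the following.

\begin{lemma}\label{key}
If $N\ge3r$ and $f:\Z\to[0,1]$, then $\big|\E[W\,\nabla f(K_r)]\big|\le CL$.
\end{lemma}

Although $W$ can be of order $\sqrt r$, it fluctuates widely only when the law of $K_r$ is correspondingly smooth. We obtain smoothness by finding fair coin tosses inside $K_r$, a device familiar from local limit theory \cite{McD}. The task is to find enough of them in every urn.

\begin{lemma}\label{coins}
There is an absolute constant $r_0$ such that for $r\ge r_0$ and $N\ge3r$, a sample of size $r$ from any urn can be constructed together with a $\sigma$-field $\cF$ and an $\cF$-measurable set of $G$ light colors, with the following properties. Given $\cF$, the indicators $I_i$ of these colors are independent fair coin tosses, and all other $I_i$ are constant. Moreover,
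\begin{equation}\label{G}
\E\frac1{1+G}\le\frac{CL}{1+\min\{u,\,r-\kappa_r\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h:=\lfloor r/L\rfloor$ and $r':=r+h\le N/2$. For large $r_0$ we have $2L/r\le1/2$ and $h\ge r/(2L)$. Draw a uniform set $\cS$ of $r'$ balls, and then delete a uniform $h$-element subset $H$ of $\cS$. What remains is a uniform sample of size $r$.

Let $U$ be the number of light colors with exactly one ball in $\cS$. Let $R$ be $r'$ minus the number of colors in $\cS$. Clearly $\E R\ge r-\kappa_r$, and $\Var R\le2\,\E R$ by \eqref{varK}. A light color $i$ has exactly one ball in $\cS$ with probability
\[
r'p_i\prod_{l=0}^{r'-2}\frac{N-N_i-l}{N-1-l}\ge\lambda_iy_i\Big(1-\frac{2N_i}N\Big)^h\ge\lambda_iy_i\Big(1-\frac{2L}r\Big)^h\ge e^{-4}\lambda_iy_i.
\]
So $1+\E U\ge c(1+u)$ by \eqref{light}. A swap of $a\in\cS$ with $b\notin\cS$ lowers $U$ by at most $2$, and only if $a$ or $b$ has one of the $U$ colors counted. A light color has at most $LN/r$ balls, so there are at most $UN+r'ULN/r$ such swaps. By \eqref{poincare}, $\Var U\le CL\,\E U$. Now \eqref{inverse} with $a=L$ gives
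\begin{equation}\label{UR}
\E\frac1{L+U}\le\frac C{1+u},\qquad\E\frac1{L+R}\le\frac C{1+r-\kappa_r}.
\end{equation}

A color with $x\ge1$ balls in $\cS$ supplies $\lfloor x/2\rfloor\ge(x-1)/2$ disjoint pairs. We can therefore choose, as a function of $\cS$, a family of $J\ge\min\{U,R/2\}$ disjoint triples $(a,b,b')$ of balls in $\cS$, where $a$ is the only ball of its light color and $b,b'$ share a color. Call a triple \textit{active} if $b'\notin H$ and exactly one of $a,b$ lies in $H$. Let $G$ be the number of active triples. Given $\cS$, each triple is active with probability
\[
\frac{2hr(r-1)}{r'(r'-1)(r'-2)}\ge\frac cL.
\]
A swap between $H$ and $\cS\setminus H$ lowers $G$ by at most $2$, and only if it moves a ball of an active triple. There are at most $3Gr'$ such swaps, so \eqref{poincare} gives $\Var(G\mid\cS)\le12\,\E(G\mid\cS)$. By \eqref{inverse},
\[
\E\Big(\frac1{1+G}\,\Big|\,\cS\Big)\le\frac{CL}{L+J}\le CL\Big(\frac1{L+U}+\frac1{L+R}\Big).
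\]
Together with \eqref{UR}, this proves \eqref{G}.

Let $\cF$ record $\cS$, the set of active triples, and all of $H$ except which of $a,b$ is deleted in each active triple. Given $\cF$, the $2^G$ possibilities for $H$ are equally likely. In an active triple, the color of $b$ survives in any case because of $b'$, and the color of $a$ survives exactly when $a\notin H$. This gives the stated conditional law.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
For $r<r_0$, use $\E|W|\le2r$. Suppose $r\ge r_0$. Negative correlation and \eqref{light} give
\[
\E W^2\le\sum_ib_i^2y_i(1-y_i)=\sum_ib_i\lambda_iy_i\le2L(1+u).
\]
Alternatively, write $W=K_r+\sum_i(b_i-1)I_i-r$. We have $0\le(b_i-1)y_i\le\lambda_ie^{-\lambda_i}\le1$ and $\sum_i(b_i-1)(1-y_i)=r-\kappa_r$. So negative correlation and \eqref{varK} give $\E W^2\le6(r-\kappa_r)$. Combining the two bounds with \eqref{G},
\begin{equation}\label{product}
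\E W^2\cdot\E\frac1{1+G}\le CL^2.
\end{equation}

Given $\cF$, Lemma \ref{coins} lets us write
\[
K_r=k_0+\sum_{j=1}^G\xi_j,\qquad W=\E(W\mid\cF)+\sum_{j=1}^G\beta_j\big(\xi_j-\tfrac12\big),
\]
where the $\xi_j$ are independent fair coin tosses and $1\le\beta_j\le1+L$. By (a), $|\E(\nabla f(K_r)\mid\cF)|\le C/\sqrt{1+G}$. Also
\[
\E\big[(\xi_j-\tfrac12)\nabla f(K_r)\,\big|\,\cF\big]=\frac14\,\E\Big[\nabla^2f\Big(k_0+\sum_{l\ne j}\xi_l\Big)\,\Big|\,\cF\Big].
\]
Split the last sum into two independent parts $Z_1,Z_2$ whose numbers of terms differ by at most one. Applying one difference to each part bounds the last expectation in absolute value by $2D(Z_1)D(Z_2)\le C/G$. Hence
\[
\big|\E[W\,\nabla f(K_r)\mid\cF]\big|\le\frac{C\,|\E(W\mid\cF)|}{\sqrt{1+G}}+CL.
\]
Take expectations, and apply the Cauchy--Schwarz inequality and \eqref{product}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
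The claim is trivial if $N<3n$, so assume $N\ge3n$. We first check that for $r=n-1$,
\begin{equation}\label{Lbound}
L\le C\min\{\log n,\ n/\kappa_n\}.
\end{equation}
Only the second bound needs proof. Put $a:=2r/\kappa_r$, so that $2\le a\le4n/\kappa_n$. If $a>r/4$, then $L\le\log(80a)$. Suppose $a\le r/4$. At most $\kappa_r/2$ colors have $\lambda_i>a$, so the remaining colors satisfy $\sum\lambda_i\ge\sum(1-y_i)\ge\kappa_r/2=r/a$. Each of them has $y_i\ge(1-2a/r)^r\ge e^{-4a}$. Thus $u\ge(r/a)e^{-4a}$ and $L\le4a+\log(20a)$. This proves \eqref{Lbound}.

Starting from the given urn $A_N$, apply \eqref{rule} repeatedly, recomputing the $b_i$ at each step. This produces a Markov chain of urns $(A_M)_{M\ge N}$, where $A_M$ has $M$ balls. Let $P_M$ be the unconditional law of $K_n$ for a sample from $A_M$. By Lemmas \ref{identity} and \ref{key},
\[
d(P_M,P_{M+1})\le Cn\log n/M^2.
\]
By \eqref{known}, $P_M$ is within $n^2/M$ of $\cP_{n,\infty}$. Summing and letting $M\to\infty$ gives the bound $Cn\log n/N$.

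For the other bound, write $\kappa:=\kappa_n(A_N)$. Lemma \ref{identity} with $f(j)=j$ shows that $\kappa_n(A_M)$ is a martingale. Its increment from $M$ to $M+1$ is at most $n/(M+1)$ in absolute value, since the added ball is sampled with that probability and replacing one ball changes $K_n$ by at most $1$. By Kolmogorov's inequality, the martingale ever falls below $\kappa/2$ with probability at most $4n^2/(\kappa^2N)$. Stop the chain if this happens. By \eqref{Lbound}, successive laws of $K_n$ for the stopped chain differ by at most $Cn^2/(\kappa M^2)$. The law at step $M$ is within $4n^2/(\kappa^2N)+n^2/M$ of $\cP_{n,\infty}$. Since $\kappa\ge1$, summing gives the bound $Cn^2/(\kappa N)$.
\end{proof}

\section{Samples with few distinct values}\label{few}

In this section $n\to\infty$, and all objects may depend on $n$. For $x>0$, define
\[
\mu_n(x):=xe^{-n/x},\qquad g_n(x):=x-\mu_n(x).
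\]
Both functions are increasing, and $g_n$ has range $(0,n)$. We have $g_n(x)=o(n)$ if and only if $x=o(n)$, and in that case $g_n'(x)\to1$. Furthermore,
\begin{equation}\label{stable}
x=o(n),\quad x'-x=O(n^{2/3})\quad\Longrightarrow\quad\mu_n(x')-\mu_n(x)=o\big(1+\mu_n(x)\big).
\end{equation}
Indeed, $\mu_n\le1/\log n$ up to $n/\log n$, and beyond $n/(2\log n)$ the derivative of $\log\mu_n$ is $O(\log^2n/n)$. In particular, for each fixed $\mu>0$ there are integers $k$ with $\mu_n(k)\to\mu$. They satisfy $k\ge n/\log n$ for large $n$, and $k\sim n/\log n$.

Let $K_{n,m}$ be the number of distinct values in $n$ i.i.d.\ uniform draws from $m$ values. We use the classical approximation
\begin{equation}\label{uniform}
K_{n,m}\approx m-\Po(\mu_n(m))\qquad\text{if }m=o(n).
\end{equation}
For $m\le n/\log n$, both sides equal $m$ with probability tending to $1$. For larger $m$, the number of unseen values has mean $e(m):=m(1-1/m)^n=\mu_n(m)+o(1)$. It is a sum of negatively related indicators, so by \cite[Corollary 2.C.2]{BHJ} its distance to $\Po(e(m))$ is at most one minus its variance-to-mean ratio. That quantity equals $e(m)-e(m-1)=o(1)$.

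Now consider urns satisfying
\begin{equation}\label{regime}
n\log n/N\to t\in[0,\infty),\qquad\kappa:=\E K_n=o(n).
\end{equation}
The next result says that every such urn retains the Poisson noise of uniform sampling with about the same mean, reduced at worst by the factor $e^{-t/2}$.

\begin{proposition}\label{factor}
Assume \eqref{regime}, and define $m_0$ by $g_n(m_0)=\kappa$. Then there are integer-valued random variables $Y$ such that
\[
K_n\approx Y-\Po\big(e^{-t/2}\mu_n(m_0)\big).
\]
\end{proposition}

The first step is to make the colors independent. For i.i.d.\ sampling, Hwang and Janson \cite{HJ} used Poissonization to prove local limit theorems for $K_n$. Here we combine Lemma \ref{coins} with an interpolation between metrics of the kind developed by R\"ollin and Ross \cite{RR}.

\begin{lemma}\label{indep}
Assume \eqref{regime}. There is a number $n^*=n+(t/2+o(1))\,n/\log n$ such that $K_n\approx\tK$, where $\tK$ is a sum of independent indicators with success probabilities
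\[
\pi_i:=1-e^{-x_i},\qquad x_i:=n^*p_i.
\]
Moreover, $\tk:=\E\tK=\kappa+O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Use \eqref{uL} with $r=n$. Since $u\le\kappa=o(n)$, we have $\eta:=\sqrt{L(1+u)/n}\to0$. Put
\[
\omega:=\min\{\log n,\eta^{-1/2}\},\qquad q:=\frac{n+\omega\sqrt n}N,\qquad n^*:=-N\log(1-q).
\]
Then $n^*=Nq+(\frac12+o(1))Nq^2$ has the stated form. Let $T$ be binomial$(N,q)$ and independent of the order of the draws, and let $\tK:=K_T$. The first $T$ draws contain each ball independently with probability $q$, so $\tK$ has the required law. Also $|\tk-\kappa|\le\E|T-n|\le C\omega\sqrt n$, and $\PP(T<n)\le2/\omega^2\to0$.

Let $\sigma:=\sqrt{(1+u)/L}$. For large $n$ we have $u\le n-\kappa$, so Lemma \ref{coins} and (a) give $D(K_n)\le C/\sigma$. For a light color, \eqref{y} gives
\[
1-\pi_i=(1-q)^{N_i}\ge y_i\Big(1-\frac{2\lambda_i\omega}{\sqrt n}\Big)\ge\frac{y_i}2,\qquad\pi_i\ge1-e^{-\lambda_i}\ge\frac{\lambda_i}{1+L}.
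\]
By \eqref{light}, $1+\Var\tK\ge c\sigma^2$, so $D(\tK)\le C/\sigma$ as well. Each draw after the $n$th shows a new color with probability at most $2u/n$. Hence
\[
\E\big(K_{\max\{T,n\}}-K_n\big)\le Cw,\qquad w:=\omega(1+u)/\sqrt n.
\]

Add to both $K_n$ and $\tK$ an independent variable which is uniform on $\{0,\ldots,\ell-1\}$. This changes each law by at most $C(\ell-1)/\sigma$. The two smoothed laws are within $Cw/\ell+\PP(T<n)$ of each other. Taking $\ell=\lfloor\sqrt{w\sigma}\rfloor+1$ gives
\[
d(K_n,\tK)\le C\sqrt{w/\sigma}+o(1),
\]
and $w/\sigma=\omega\eta\to0$.
\end{proof}

Write $V:=\Var\tK=\sum\pi_i(1-\pi_i)$. When $V$ stays bounded, a Poisson factor can be read off directly. Let $B:=\{i:1-\pi_i\le1/\log n\}$. Then $\sum_{i\notin B}\pi_i\le V\log n$ and $\mu':=\sum_{i\in B}e^{-x_i}\le2V$. By (b) and Jensen's inequality,
\begin{equation}\label{bounded}
|B|=\tk+O(\log n),\qquad\tK\approx|B|+Y_0-\Po(\mu'),\qquad\mu'\ge|B|\,e^{-n^*/|B|},
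\end{equation}
where $Y_0$ is the sum of the indicators outside $B$. (The last expression is read as $0$ if $B$ is empty.)

\begin{proof}[Proof of Proposition \ref{factor}]
Write $\mu:=\mu_n(m_0)$ and $\nu:=e^{-t/2}\mu$. It suffices to prove the claim along a further subsequence of any given subsequence. If $\mu\to0$, take $Y=K_n$. So assume that $\mu$ is bounded away from $0$. Then $n/m_0\le\log n+O(1)$ and $n/m_0\to\infty$. Consequently $\tk\sim\kappa\sim m_0$ and
\begin{equation}\label{load}
n^*/\tk\le n/\kappa+t/2+o(1).
\end{equation}

Define $\psi$ on $(1,\infty)$ by $\psi\big(x/(1-e^{-x})\big)=e^{-x}$. It is the inverse of the convex decreasing function
\[
y\mapsto\frac{-\log y}{1-y}=\int_0^1\frac{ds}{1-s+sy},
\]
so it is convex and decreasing. The derivative of $\log\psi$ tends to $-1$ at infinity, and $\psi(n/\kappa)=e^{-n/m_0}$ by the definition of $m_0$. Jensen's inequality and \eqref{load} give
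\begin{equation}\label{Vlower}
V=\sum_i\pi_i\,\psi(x_i/\pi_i)\ge\tk\,\psi(n^*/\tk)\ge(1-o(1))\,\nu.
\end{equation}

If $V\to\infty$, put $V':=\max\{V,\nu\}\sim V$. By (c), $\tK\approx\lfloor\tk+V'\rfloor-\Po(V')$, and $\Po(\nu)$ is a convolution factor of $\Po(V')$.

If $V$ is bounded, then so is $\mu$ by \eqref{Vlower}. In \eqref{bounded} we then have $|B|=m_0+O(\sqrt n\log n)$, and therefore $\mu'\ge\nu-o(1)$. Replacing $\mu'$ by $\max\{\mu',\nu\}$ changes the law by $o(1)$ and again gives the factor $\Po(\nu)$.
\end{proof}

\section{Point probabilities}\label{pointsec}

Among distributions on $k$ points, the uniform one maximizes the probability that all $k$ points appear in $n$ i.i.d.\ draws. To recall why, fix two points with relative weights $a$ and $1-a$, and condition on the draws that avoid them. If $j\ge1$ draws remain, both points appear with probability $1-a^j-(1-a)^j$, which is largest at $a=1/2$. So a maximizer with the smallest sum of squared weights is uniform. The maximum is $a_{n,k}$, and the content of Theorem \ref{point} is that extra points do not help.

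\begin{proof}[Proof of Theorem \ref{point}]
Suppose the inequality fails along a sequence with $n\to\infty$ and $\mu_n(k)\to\mu\in[0,1)$. Then $k=O(n/\log n)$. By Section \ref{prelims}, it fails for i.i.d.\ sampling from finite rational probability vectors $(p_i)$. Thus, using \eqref{uniform},
\begin{equation}\label{contra}
\PP(K_n=k)>a_{n,k}=e^{-\mu}+o(1).
\end{equation}
Take urns with proportions $p_i$ and $N\ge n^3$. Their laws of $K_n$ are within $o(1)$ of the i.i.d.\ laws. Chebyshev's inequality and \eqref{contra} give $\kappa=k+O(\sqrt n)$, so Lemma \ref{indep} applies with $t=0$. Hence $\PP(\tK=k)\ge e^{-\mu}-o(1)$. By (a), $V$ is bounded, and so $\tk=k+O(1)$.

Let $A:=\{i:\pi_i\ge1/2\}$. We claim that, along a subsequence,
\begin{equation}\label{structure}
|A|=k,\qquad\sum_{i\notin A}\pi_i\to0,\qquad K_n\approx k-\Po(\mu).
\end{equation}
If $\mu=0$, then $V\to0$ by (a). Hence $\sum_i\min\{\pi_i,1-\pi_i\}\to0$, and \eqref{structure} follows. If $\mu>0$, then in \eqref{bounded} we have $|B|=k+O(\log n)$, and we may assume $\mu'\to\mu''\ge\mu$. The largest point probability of $\Po(x)$ is nonincreasing in $x$, and equals $e^{-x}$ for $x\le1$. Since $\mu<1$, \eqref{contra} forces $\mu''=\mu$. Since $0$ is the only mode of $\Po(\mu)$, it also forces $\PP(|B|+Y_0=k)\to1$. By (a), $\sum_{i\notin B}\min\{\pi_i,1-\pi_i\}\to0$. So $Y_0=|A\setminus B|$ with probability tending to $1$, and \eqref{structure} follows again.

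Return to i.i.d.\ sampling, and let $E$ be the event that some draw falls outside $A$. By the fact recalled above,
\begin{equation}\label{inside}
\PP(K_n=k\mid E^c)\le a_{n,k}.
\end{equation}
In particular $\PP(E)>0$. For $i\notin A$ we have $x_i\le2\pi_i$, so $n\sum_{i\notin A}p_i\to0$. Thus $\PP(E)\to0$, and given $E$, exactly one draw falls outside $A$ with probability $1-o(1)$. In that case, $K_n=k$ if and only if the other $n-1$ draws miss exactly one point of $A$.

Since $\PP(E)\to0$, \eqref{structure} shows that the number of points of $A$ missed by $n$ draws conditioned to lie in $A$ converges in law to $\Po(\mu)$. The same holds for $n-1$ such draws, because the last draw is new with probability at most $k/n\to0$. Therefore
\[
\PP(K_n=k\mid E)\to\mu e^{-\mu}<e^{-\mu}=\lim a_{n,k}.
\]
With \eqref{inside}, this contradicts the strict inequality in \eqref{contra} for large $n$.

Finally, if $\mu_n(k)\to\mu\in(1,\infty)$, then \eqref{stable} and \eqref{uniform} give $\PP(K_{n,k+1}=k)\to\mu e^{-\mu}>e^{-\mu}=\lim a_{n,k}$. So $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.
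\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The upper bound follows from Proposition \ref{upper}. For bounded $n$, the lower bound follows from \eqref{known}. For large $n$, choose $k$ with $1/10\le\mu_n(k)\le1/5$, so that $n/\log n\le k\le2n/\log n$. Since $\delta(n,N)$ is nonincreasing in $N$, it is enough to treat $N\ge n\log n$ with $N$ divisible by $k$.

Take the urn with $k$ colors and $N/k$ balls of each. Let $Z_j$ be the number of colors missing after $j$ draws without replacement, and let $F(j):=\PP(Z_j=0)$. By Theorem \ref{point},
\[
\delta(n,N)\ge F(n)-a_{n,k}.
\]
For $n-k\le j\le n$, \eqref{y} gives
\[
\frac{e^{-2}}{10}\le k\Big(1-\frac N{k(N-n)}\Big)^n\le\E Z_j\le ke^{-j/k}\le\frac e5.
\]
By negative correlation, $\PP(Z_j=1)\ge\E Z_j-\E[Z_j(Z_j-1)]\ge\E Z_j(1-\E Z_j)\ge c$. Consequently
\begin{equation}\label{slope}
F(j+1)-F(j)=\PP(Z_j=1)\,\frac{N/k}{N-j}\ge\frac ck,\qquad n-k\le j<n.
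\end{equation}

Now draw from the same urn with replacement, and let $R$ count those of the first $n$ draws that repeat an earlier \emph{ball}. The distinct balls, in order of appearance, form a sample without replacement, and by symmetry this order is independent of $R$. Hence $a_{n,k}=\E F(n-R)$, and \eqref{slope} gives
\[
F(n)-a_{n,k}\ge\frac ck\,\E\min\{R,k\}.
\]
Put $\theta:=n^2/N\le k$. For large $n$ we have $\E R=n-N+N(1-1/N)^n\ge\theta/3$. Also $R$ is stochastically at most binomial$(n,n/N)$, so $\E R^2\le\theta^2+\theta$. Since $\min\{x,k\}\ge x-x^2/(4k)$, it follows that $\E\min\{R,k\}\ge\theta/20$ for large $n$. Therefore $\delta(n,N)\ge c\,\theta/k\ge c\,n\log n/N$.
\end{proof}

\section{The critical window}\label{windowsec}

Throughout this section, $n\to\infty$ and $n\log n/N\to t\in[0,\infty)$.

\begin{lemma}\label{limsup}
$\limsup\delta(n,N)\le\Psi(t)$.
\end{lemma}

\begin{proof}
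Take any sequence of urns, and pass to a subsequence along which $\kappa/n$ converges. If the limit is positive, the distance to $\cP_{n,\infty}$ is $O(n/N)=o(1)$ by Proposition \ref{upper}. So assume \eqref{regime}. Define $m_0$ as in Proposition \ref{factor}, and put $\mu:=\mu_n(m_0)$. We may assume that $\mu$ is bounded or tends to infinity. By Proposition \ref{factor} and \eqref{Psi}, there is an integer-valued $Y$ with
\begin{equation}\label{approx}
d\big(K_n,\ Y-\Po(\mu)\big)\le\Psi(t)+o(1).
\end{equation}

Call an integer $j$ \textit{admissible} if $j\ge1$ and $|j-m_0|\le n^{2/3}$. Uniformly over admissible $j$, there is an integer $m(j)$ with
\[
j-\Po(\mu)\approx K_{n,m(j)}.
\]
If $\mu$ is bounded, take $m(j)=j$ and use \eqref{stable} and \eqref{uniform}. If $\mu\to\infty$, choose $m(j)$ with $|g_n(m(j))-(j-\mu)|\le1$. Then $m(j)=m_0+O(n^{2/3})$, so $\mu_n(m(j))\sim\mu$, and \eqref{uniform} and (c) apply.

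The set $\Lambda:=\{l\ge1:|l-\kappa|\le n^{3/5}\}$ carries all but $o(1)$ of the law of $K_n$. If $j$ is not admissible, then $j-\Po(\mu)$ lies in $\Lambda$ with probability $o(1)$, uniformly in $j$. This is clear for $j\le0$, and otherwise follows because its mean is $\kappa+j-m_0$ and its variance is at most $n$.

Set $m(j):=1$ for inadmissible $j$, and let $Q\in\cP_{n,\infty}$ be the mixture of the laws of $K_{n,m(j)}$ with weights $\PP(Y=j)$. Write $P$ for the law of $K_n$. Then
\[
d(P,Q)\le\sum_{l\in\Lambda}\big(P(l)-Q(l)\big)_++o(1)\le\sum_{l\in\Lambda}\big(P(l)-\PP(Y-\Po(\mu)=l)\big)_++o(1),
\]
which is at most $\Psi(t)+o(1)$ by \eqref{approx}.
\end{proof}

\begin{lemma}\label{liminf}
$\liminf\delta(n,N)\ge\Psi(t)$.
\end{lemma}

\begin{proof}
Fix $\mu>0$, and choose integers $k\sim n/\log n$ with $\mu_n(k)\to\mu$. Take the urn with $k$ colors whose sizes differ by at most one. In Lemma \ref{indep} we have $x_i=n^*/k+O(n/N)=n/k+t/2+o(1)$, uniformly in $i$. By (b), this urn satisfies
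\begin{equation}\label{balanced}
k-K_n\approx\Po(\mu e^{-t/2}).
\end{equation}

Fix an integer $J\ge0$. We claim that, uniformly over $Q\in\cP_{n,\infty}$,
\begin{equation}\label{local}
\inf_Y\sum_{j=0}^J\big|Q(k-j)-\PP(\Po(\mu)+Y=j)\big|\to0.
\end{equation}
The left side is a convex and continuous function of $Q$. By Section \ref{prelims}, it is therefore enough to prove \eqref{local} for the laws of $K_n$ from an arbitrary sequence of urns with at least $n^3$ balls. If $|\kappa-k|>n^{2/3}$, then $Q(k-j)\to0$ for $0\le j\le J$ by Chebyshev's inequality, and we take $Y=J+1$. Otherwise $m_0=k+O(n^{2/3})$, so $\mu_n(m_0)\to\mu$ by \eqref{stable}. In that case \eqref{local} follows from Proposition \ref{factor} with $t=0$.

Combining \eqref{balanced} and \eqref{local},
\begin{align*}
\liminf\delta(n,N)&\ge\inf_Y\sum_{j=0}^J\Big(\PP\big(\Po(\mu e^{-t/2})=j\big)-\PP\big(\Po(\mu)+Y=j\big)\Big)_+\\
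&\ge\inf_Yd\big(\Po(\mu e^{-t/2}),\Po(\mu)+Y\big)-\PP\big(\Po(\mu e^{-t/2})>J\big).
\end{align*}
Let $J\to\infty$, and take the supremum over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
The convergence follows from Lemmas \ref{limsup} and \ref{liminf}. Convolution does not increase the largest point probability, so for every $\mu>0$,
\[
\Psi(t)\ge\exp(-\mu e^{-t/2})-\max_j\PP(\Po(\mu)=j).
\]
Taking $\mu=1$ gives $\Psi(t)\ge\exp(-e^{-t/2})-e^{-1}>0$ for $t>0$. Taking $\mu=e^{t/4}$ shows that $\Psi(t)\to1$ as $t\to\infty$.

It remains to see that $\Psi(t)<1$. With $Y=0$, the distance in \eqref{Psi} is at most $1-e^{-\mu}$, which handles bounded $\mu$. As $\mu\to\infty$, let $Y$ be an integer nearest to $\mu e^{-t/2}-\mu$. By the local limit theorem, the distance then tends to the distance between centered normal laws with variances $e^{-t/2}$ and $1$, which is less than $1$.
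\end{proof}

\section{Complements}

\textbf{Inequalities.} By separation of convex sets, $\delta(n,N)$ is the smallest number with the following property. Whenever $f$ takes values in $[0,1]$ and $\E f(K_n)\le a$ for all i.i.d.\ sequences, we have $\E f(K_n)\le a+\delta(n,N)$ for all exchangeable sequences of length $N$. Theorem \ref{rate} thus transfers every such inequality from the occupancy problem to finite populations, at a cost of $O(n\log n/N)$. It does not require a description of $\cP_{n,\infty}$.

\medskip
\noindent\textbf{Partitions.} Give independent uniform labels to the blocks of an exchangeable random partition. The result is an exchangeable sequence whose distinct values correspond to the blocks \cite{Pit06}. So Theorems \ref{rate}--\ref{point} also hold for the number of blocks in the restriction to $\{1,\ldots,n\}$ of an exchangeable partition of $\{1,\ldots,N\}$ or of $\mathbb N$. In this setting, Theorem \ref{rate} is a sharp finite form of Kingman's representation \cite{King} for the number of blocks.

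\medskip
\noindent\textbf{Two questions.} When $n\log n/N\to0$, our results determine the order of $\delta(n,N)$ but not its leading constant. Is $\delta(n,N)\sim\Psi(n\log n/N)$ as $n\to\infty$, uniformly in $N\ge n$? Beyond the range of Theorem \ref{point}, is $\PP(K_n=k)$ always maximized over infinite exchangeable sequences by uniform sampling from some number $m\le\infty$ of values?

\end{document}
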